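# Squared Exponential Gaussian Processes with Functional Information: Well-Posedness on Smooth Convex Boundaries and Piecewise Flat Sets in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process on a domain $T$ can be conditioned on the values of a function on a whole compact set $T_0$, provided the function lies in the reproducing kernel Hilbert space (RKHS). For the squared exponential kernel, that space contains no nonzero polynomial. We call the problem well posed if, at almost every point of $T$, the conditional mean extends continuously to all real analytic data. For this kernel we prove the following in every dimension $d\ge2$.

If $T\setminus T_0$ has positive measure, well-posedness forces $T_0$ to lie in an algebraic hypersurface. If $T_0$ is the $C^1$ boundary of a convex body, the problem is well posed exactly for ellipsoids. If $T$ is a convex body and $T_0$ is a finite union of compact convex pieces of any dimensions, it is well posed exactly when the orthogonal projection of $T$ onto each maximal affine hull of a piece lies in $T_0$. Among polyhedral domains with connected interior, boundary conditioning is well posed exactly for convex polytopes without obtuse dihedral angles. When the problem is ill posed, every sequence of bounded linear predictors that is consistent on the RKHS diverges on a set of positive measure for some analytic datum. This includes pseudo-observations, vanishing nuggets and Rayleigh–Ritz approximation.

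## 1 Introduction

Gaussian processes (GPs) are standard surrogates for expensive computer models, and the squared exponential kernel is among the most common covariances. Often the modeled function is known in advance on an uncountable part $T_0$ of the domain $T$, such as the boundary, a face or a diagonal. Brown, Kiessler and Nicholson [5] condition on this information by an orthogonal projection in the RKHS. They show that the resulting projected kernel Gaussian process (pkGP) is the limit of GPs conditioned on more and more pseudo-observations in $T_0$.

Their theory requires the known function to belong to the RKHS. They observe that this is unlikely in practice, and they assume a universal kernel so that the function can be approximated by members of the RKHS. Such an approximation is useful only if the conditional mean depends continuously on the data. We show that, for the squared exponential kernel, this continuity is a rigid geometric property of $T_0$.

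As motivation, suppose a model with seven inputs is known on the boundary of its domain. On a cube or a ball, the conditional mean extends to all continuous boundary data. Now cut a small corner off the cube, or replace the ball by $\{\sum x_i^4\le1\}$. Then, for any dense sequence of pseudo-observation sites, there are analytic boundary values whose kriging predictions are unbounded at every point of a set of positive volume.

**Related Work.** Steinwart [22] and Winkle, Steinwart and Haasdonk [25] study infinite-dimensional conditioning for data drawn from the prior. Winkle [24] studies boundedness of the conditional mean operator when $T_0$ is a subgroup. LaGatta [15] characterizes continuous dependence of the conditional law by finiteness of an operator norm, which is the best constant in (2) below when that inequality is written for the original data. The further assertion in [15, Corollary 5], that this norm is one for all stationary fields, tests only single kernel sections and is incompatible with our results.

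Other difficulties with this kernel are discussed in [12, 23]. Platte and Driscoll [17] analyze a Runge phenomenon for it that depends on the nodes. The divergence found here cannot be removed by a choice of nodes.

For algebraic $T_0$, the projection is related to the Fischer decompositions of [21, 1]. Our ellipsoid theorem resembles the Khavinson–Shapiro conjecture [13], but here the differential operator changes with the domain. The step from polynomial growth bounds to algebraicity follows ideas of Sadullaev [20] and Aytuna [2]. The role of extremal chords is suggested by [16, 6]. For flat sets we use the method of limit operators [18]. A related closedness theorem for sums of Fock spaces is due to Hartz [10].

**Contributions.** All results concern the squared exponential kernel in dimension $d\ge2$. Theorem 3.1 gives an algebraic obstruction for arbitrary compact $T_0$. Theorem 3.3 singles out ellipsoids among $C^1$ domains whose interior contains an open diameter, a class that includes all convex $C^1$ bodies. Theorem 3.7 gives a necessary and sufficient condition for piecewise flat $T_0$, of any codimension, in a convex body. Theorem 3.8 classifies polyhedral domains with connected interior, for both analytic and continuous boundary data. Theorem 4.1 turns ill-posedness into divergence of every consistent linear scheme.

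Section 2 sets up the problem and proves a growth lemma. Section 3 contains the classifications, Section 4 treats computation, and Section 5 lists what remains open. Three proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Definition and Overview

We take prior mean zero and $k(s,t)=\exp(-|s-t|^2/2)$. Other length-scales reduce to this case by a linear change of variables, and angles refer to the new variables. A *domain* is a nonempty compact subset of $\mathbb R^d$ that is the closure of its interior. Throughout, $T$ is a domain and $T_0\subset T$ is nonempty and compact. We write $z\cdot w=\sum z_iw_i$ on $\mathbb C^d$ and $\|F\|_E=\sup_E|F|$. Constants $c,C>0$ may change from line to line.

Let $\mathcal H$ be the RKHS of $k$. Let $\mathcal F$ be the Fock space [3] of entire functions with
$$\|F\|^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}\,dz<\infty .$$
With $e_t(z)=e^{t\cdot z}$ we have $F(t)=\langle F,e_{\bar t}\rangle$, and hence $|F(z)|\le\|F\|e^{|z|^2/2}$. For a real polynomial $q$ and entire $F,G$ of exponential type, $\langle qG,F\rangle=\langle G,q(\partial)F\rangle$.

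The map $g\mapsto F=e^{z\cdot z/2}g$ is unitary from the complexification of $\mathcal H$ onto $\mathcal F$. Let $Q$ be the orthogonal projection onto $\overline{\mathrm{Span}}\{e_t:t\in T_0\}$. The pkGP mean of [5] is
$$\mu_0[g](x)=e^{-|x|^2/2}\,QF(x).$$
The null space of $Q$ consists of the functions vanishing on $T_0$. Let $Z\subset\mathbb C^d$ be their common zero set. Then $T_0\subset Z$, and $QF=F$ on $Z$.

**Definition 2.1.** A point $x\in\mathbb R^d$ is *stable* if, for every bounded neighborhood $W$ of $T_0$ in $\mathbb C^d$,
$$|QF(x)|\le C_{x,W}\|F\|_W\qquad(F\in\mathcal F).\tag{1}$$
Let $S$ be the Borel set of stable points. The problem is *well posed* if almost every point of $T$ is stable. It is *uniformly well posed* if
$$\|QF\|_T\le C\|F\|_{T_0}\qquad(F\in\mathcal F).\tag{2}$$

These conditions are unchanged if $F$ and $QF$ are replaced by $g$ and $\mu_0[g]$, so they are invariant under rigid motions. By polynomial approximation, (1) says that $g\mapsto\mu_0[g](x)$ extends continuously to functions analytic near $T_0$. Condition (2) says that $\mu_0$ extends to a bounded operator $C(T_0)\to C(T)$. A bound by any $C^m$ norm of the data near $T_0$ that involves only derivatives on $T_0$ implies (1), so failure of (1) is a strong form of instability.

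### 2.2 Extremal Functions

Let $\mathcal L$ be the class of plurisubharmonic (psh) functions on $\mathbb C^d$ that are at most $\log^+|z|+C$. For compact $E$, put $V_E=\sup\{u\in\mathcal L:u\le0\text{ on }E\}$. A star denotes upper semicontinuous regularization. We use the following standard facts [14].

- **(P1)** If psh functions $u_N$ are locally uniformly bounded above, then either $u_N\to-\infty$ locally uniformly, or $(\limsup u_N)^*$ is psh and equals $\limsup u_N$ off a pluripolar set.
- **(P2)** A pluripolar set meets $\mathbb R^d$ in a Lebesgue null set.
- **(P3)** $V_E=\sup\{(\deg q)^{-1}\log^+|q|\}$, taken over nonconstant polynomials with $\|q\|_E\le1$. It is locally bounded if $E$ is not pluripolar. If $E\subset\mathbb R^d$, the Weierstrass theorem gives $V_E>0$ on $\mathbb R^d\setminus E$.
- **(P4)** The real unit ball has extremal function $\frac12\operatorname{arccosh}(|z|^2+|z\cdot z-1|)$, which belongs to $\mathcal L$ [16].

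The negative results come from applying $Q$ to high powers of one polynomial.

**Lemma 2.2.** *Suppose $S$ has positive measure. Let $q$ have degree $m\ge1$ and $\|q\|_{T_0}>0$. Put*
$$u_N=\frac{\log|Q(q^N)|}{mN},\qquad u=(\limsup_N u_N)^* .$$
*Then $u\in\mathcal L$, and $u\le m^{-1}\log\|q\|_{T_0}$ at every Lebesgue density point of $S$. Consequently, for every compact set $E$ of such points,*
$$V_{T_0}\le V_E\quad\text{on }Z.\tag{3}$$

*Proof.* Normalize $\|q\|_{T_0}=1$. Shrinking $W$ in (1) gives $\limsup u_N\le0$ on $S$.

We have $\|Q(q^N)\|\le\|q^N\|\le(C\sqrt N)^{mN}$. Hence $u_N\le\log\sqrt N+C$ for $|z|\le\sqrt N$. Let $b_N=\max_{|z|\le1}u_N$. Since $\max_{|z|\le r}u_N$ is convex in $\log r$,
$$u_N(z)\le\max(b_N,0)+(1+o(1))\log^+|z|\qquad(|z|\le\sqrt N).$$
Suppose $b_N\to\infty$ along a subsequence. The functions $u_N-b_N$ are then locally uniformly bounded above, have maximum zero on the unit ball, and tend to $-\infty$ on $S$. By (P1), $S$ is pluripolar, contrary to (P2). Thus $b_N$ is bounded above, $u\in\mathcal L$, and $u\le0$ almost everywhere on $S$.

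Let $x_0$ be a density point of $S$, and put $E'=\{x\in\mathbb R^d:u(x)\le0\}$. The proportion of the shell $2^{-n}<|x-x_0|\le2^{1-n}$ outside $E'$ tends to zero. By polar coordinates and Fatou's lemma, some ray from $x_0$ meets $E'$ in length at least $2^{-n-1}$ within the $n$th shell, for infinitely many $n$. A subset of a line has logarithmic capacity at least a quarter of its length. Wiener's criterion [19] therefore shows that $E'$ is not thin at $x_0$ in the complex line containing this ray. Hence $u(x_0)\le0$.

Finally, $m^{-1}\log|q|\le u\le V_E$ on $Z$. Polynomials vanishing on $T_0$ also vanish on $Z$, so (P3) gives (3). ∎

## 3 General Results

### 3.1 Arbitrary Compact Sets

**Theorem 3.1.** *If $S\setminus T_0$ has positive measure, then some nonzero polynomial vanishes on $T_0$.*

*Proof.* See Appendix A.1. ∎

Thus, if $T_0$ lies in no algebraic hypersurface, almost every point outside it is unstable.

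### 3.2 Smooth Boundaries

We first show that (3) restricts where $Z$ can meet the line through a longest chord.

**Lemma 3.2.** *Let $T_0=\partial T$, suppose the problem is well posed, and suppose $Z=\{p=0\}$ for a polynomial $p$. Assume that in some real affine coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$,*
$$(-1,1)\times\{0\}\subset\operatorname{int}T,\qquad T\subset\{s^2+|y|^2\le1\},\qquad p(\cdot,0)\not\equiv0 .$$
*Then $p(\cdot,0)$ has no complex zeros other than $\pm1$.*

*Proof.* Extremal functions are affinely invariant, so we work in these coordinates. Let
$$\Gamma(s)=\tfrac12\operatorname{arccosh}(|s|^2+|s^2-1|)$$
be the Green function of $[-1,1]$. Suppose $z_0=(s_0,0)\in Z$ with $s_0\ne\pm1$. Applying (3) to segments exhausting the open chord gives
$$V_{T_0}(z_0)\le\Gamma(s_0).\tag{4}$$
By (P3) this excludes $s_0\in(-1,1)$. So $z_0\notin T$, and $\Gamma$ is harmonic near $s_0$.

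Let $v$ be the function in (P4). It vanishes on $T$. Near $z_0$ put $\eta=y/s$ and $\sigma=s\sqrt{1+\eta\cdot\eta}$, so that $\sigma^2=z\cdot z$. Expanding the squares gives
$$(1+|\eta|^2)^2-|1+\eta\cdot\eta|^2\ge4|\operatorname{Im}\eta|^2 .$$
Hence $|z|^2-|\sigma|^2$ is at least a positive multiple of $|\operatorname{Im}\eta|^2$. For some $c>0$, it follows that near $z_0$
$$v\ge\Gamma(\sigma)+2c|\operatorname{Im}\eta|^2=H+c|\eta|^2,\qquad H=\Gamma(\sigma)-c\operatorname{Re}(\eta\cdot\eta).$$
Here $H$ is pluriharmonic and $H(z_0)=\Gamma(s_0)$.

Take a small closed ball $D$ about $z_0$, disjoint from $T$, in which $z_0$ is the only zero of $p$ on the axis $y=0$. Then $\eta\neq0$ on $Z\cap\partial D$. So there are $\delta,\rho>0$ with $v\ge H+2\delta$ on $\partial D\cap\{|p|\le\rho\}$. For $\varepsilon>0$ put
$$v_\varepsilon=v+\max\{0,\ 2\delta+\varepsilon\log(|p|/\rho)\}.$$
This is a continuous psh function. It equals $v$ on $Z$ and is at least $H+2\delta$ on all of $\partial D$.

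Replace $v_\varepsilon$ inside $D$ by $\max(v_\varepsilon,H+\delta)$. The result is psh, vanishes on $T_0$, and is at most $(1+\varepsilon\deg p)\log^+|z|+C$. Therefore
$$V_{T_0}(z_0)\ge\frac{\Gamma(s_0)+\delta}{1+\varepsilon\deg p}.$$
For small $\varepsilon$ this contradicts (4). ∎

Say that $T$ *contains an open diameter* if two points of $T$ at maximal distance are joined by an open segment in $\operatorname{int}T$. Every convex body with $C^1$ boundary has this property, and so do many nonconvex domains.

**Theorem 3.3.** *Let $T$ have $C^1$ boundary and contain an open diameter, and let $T_0=\partial T$. The following are equivalent:*

1. *The problem is well posed.*
2. *The problem is uniformly well posed.*
3. *$T$ is an ellipsoid.*

*For $T=\{x\cdot Bx\le1\}$ with $B$ positive definite, $\mu_0[g]=e^{-|x|^2/2}R$, where*
$$\nabla\cdot B\nabla R=R\ \text{ in }T,\qquad R=e^{|x|^2/2}g\ \text{ on }\partial T.\tag{5}$$

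*Proof.* For the ellipsoid, every $e_t$ with $t\in T_0$ solves the equation in (5). Convergence in $\mathcal F$ is locally uniform, so $QF$ solves it too. The maximum principle gives (2) with $C=1$. Thus 3 implies 2, and 2 clearly implies 1. We now assume 1.

*Step 1: the set $Z$.* Theorem 3.1 gives a nonzero polynomial vanishing on $\partial T$. Let $p$ be the product of its distinct complex irreducible factors that vanish on a nonempty open subset of $\partial T$. The union of these subsets is dense, so $p=0$ on $\partial T$.

The real points of a complex algebraic set of dimension at most $d-2$ have dimension at most $d-2$. So each factor is proportional to its conjugate and may be taken real. For the same reason, its gradient is nonzero somewhere on its open subset. Near such a point, $\partial T$ is the real zero set of that factor. An entire function vanishing there vanishes on the whole irreducible complex hypersurface. Hence $Z=\{p=0\}$.

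The domain $T$ is the closure of a union of components of $\mathbb R^d\setminus Z$. Thus $T$, its support function $h$ and its outer unit normal $\nu$ are semialgebraic. Since $p$ is square-free, $\Sigma=\partial T\cap\{\nabla p=0\}$ has dimension at most $d-2$. Consequently $\nu(\Sigma)$ is nowhere dense in the sphere, and $h$ is analytic off a nowhere dense set of directions [4].

*Step 2: a generic chord.* Let $(a,b)$ be an open diameter, with unit direction $\theta_0$. The function $\theta_0\cdot x$ has $b$ as its only maximizer on $T$ and $a$ as its only minimizer. For $\theta$ near $\theta_0$, the maximizers and minimizers are near $b$ and $a$. By transversality to the $C^1$ boundary, the open segments between them lie in $\operatorname{int}T$.

Choose a nonempty open set $\Theta$ of such directions for which $h$ is analytic near $\pm\theta$ and $\pm\theta\notin\overline{\nu(\Sigma)}$. The maximizer of $\pm\theta\cdot x$ is then $x(\pm\theta)=\nabla h(\pm\theta)$, and it lies outside $\Sigma$. Differentiating $\nu(x(\pm\theta))=\pm\theta$ shows that $\nabla^2h(\pm\theta)$ is positive definite on $\theta^\perp$.

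Put $w(\theta)=x(\theta)-x(-\theta)$. Its derivative $\nabla^2h(\theta)+\nabla^2h(-\theta)$ maps $\theta^\perp$ onto itself, and $w(\theta)\cdot\theta>0$. So the directions of $w(\theta)$ fill an open set. Fix $\theta\in\Theta$ such that the leading homogeneous part of $p$ is nonzero at $w(\theta)$. The restriction of $p$ to the line through $x(\pm\theta)$ then has degree $\deg p$. Both endpoints are simple zeros, because $\nabla p$ is a nonzero multiple of $\theta$ there.

*Step 3: the degree.* For $\theta'$ near $\theta$ we have $h(\theta')\le\theta'\cdot x(\theta)+C|\theta'-\theta|^2$. Given $x\in T$, take $\theta'=\theta+\kappa(x-x(\theta))$ with a small fixed $\kappa>0$. This yields
$$\theta\cdot(x(\theta)-x)\ge c|x-x(\theta)|^2 ,$$
and the same holds for $-\theta$.

Let $s$ be the affine function of $\theta\cdot x$ that equals $\pm1$ at $x(\pm\theta)$. Complete it by affine coordinates $y$ vanishing on the chord. Then $1-s^2\ge c|y|^2$ on $T$. After rescaling $y$, Lemma 3.2 applies and gives $\deg p=2$.

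The set $\{p\ne0\}$ has a bounded component, on which $|p|$ has an interior maximum. The Hessian of $p$ is therefore semidefinite, and boundedness makes it definite. So $T$ is an ellipsoid. ∎

If the mean is required to be monotone in the data, no regularity assumption is needed.

**Corollary 3.4.** *Let $T$ be any domain and $T_0=\partial T$. Then $T$ is an ellipsoid if and only if $\mu_0[g]\ge0$ on $T$ for all $g\in\mathcal H$ with $g\ge0$ on $T_0$.*

*Proof.* For ellipsoids, use (5). Conversely, monotonicity gives $|QF|\le\|F\|_{T_0}\,Q1$ on $T$ for real $F$, so (2) holds. Fix $x\in\operatorname{int}T$. Then $QF(x)=\int F\,dm_x$ for a positive measure $m_x$ on $T_0$. The function
$$\varphi(z)=\int e^{(t-x)\cdot z}\,dm_x(t),\qquad z\in\mathbb R^d,$$
equals one on $T_0$, since $Qe_z=e_z$ there. It is convex, analytic and nonconstant, so $\varphi<1$ on $\operatorname{int}T$. The convex set $\{\varphi<1\}$ misses $\partial T$ and hence equals $\operatorname{int}T$. Also $\nabla\varphi\ne0$ on its boundary. Theorem 3.3 now applies. ∎

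### 3.3 Piecewise Flat Sets

Let $T_0$ be a finite union of compact convex sets of any dimensions. Let $L_1,\dots,L_r$ be the distinct maximal members, under inclusion, of the family of their affine hulls. Write $L_j=a_j+X_j$, with $X_j$ linear and $a_j\perp X_j$. Let $P_j$ be the orthogonal projection onto $X_j$, so that $\pi_jz=a_j+P_jz$ is the projection onto $L_j$. We use the same symbols for the complexifications.

Here $Z=\bigcup_jL_j$. The orthogonal projection onto $\overline{\mathrm{Span}}\{e_t:t\in L_j\}$ is
$$Q_jF(z)=e^{a_j\cdot z-|a_j|^2}F(\pi_jz).\tag{6}$$
Indeed, on $\mathcal F(X_j)\otimes\mathcal F(X_j^\perp)$ it is the identity tensored with the projection onto $e_{a_j}$.

The $Q_j$ generally do not commute. We control $Q$ by means of a norm adapted to all the projections at once. Its existence is a form of the absolute convergence of iterated projections; see Güntürk and Thao [9].

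**Lemma 3.5.** *There is a norm $\omega$ on $\mathbb C^d$, invariant under conjugation, such that for all $j$ and $z$,*
$$\omega(P_jz)\le\omega(z)-|z-P_jz|.$$

*Proof.* See Appendix A.2. ∎

Let $\mathbb B=\{b\in\mathbb C^d:|b\cdot z|\le\omega(z)\text{ for all }z\}$, and write $K_\varepsilon=K+\varepsilon\mathbb B$.

**Proposition 3.6.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex, with $\pi_jK\subset K$ for all $j$. For $0<\varepsilon<\varepsilon'$ there is $C$ such that*
$$\|QF\|_{K_\varepsilon}\le C\max_j\|F\|_{\pi_jK_{\varepsilon'}}\qquad(F\in\mathcal F).$$

*Proof.* See Appendix A.3. ∎

**Theorem 3.7.** *Let $T_0$ be a finite union of compact convex sets.*

*(a) Almost every stable $x\in\mathbb R^d$ satisfies $\pi_jx\in T_0$ for all $j$.*

*(b) If $T$ is convex, the problem is well posed if and only if $\pi_jT\subset T_0$ for all $j$. In that case every point of $T$ is stable.*

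*Proof.* Sufficiency in (b) is Proposition 3.6 with $K=T$. Necessity follows from (a) by continuity. It remains to prove (a), say for $j=1$. We may assume $X_1\ne\{0\}$, since otherwise $L_1$ is a point of $T_0$.

Let $J=\{j:X_j\supset X_1\}$. By maximality, $L_j\cap L_1=\emptyset$ for $j\in J\setminus\{1\}$. Let $\alpha\in\mathcal F(X_1^\perp)$ have least norm subject to
$$\alpha(a_1)=1,\qquad \alpha=0\ \text{ on }L_j\cap X_1^\perp\quad(j\in J\setminus\{1\}).$$
A polynomial satisfies these constraints, so $\alpha$ exists. It lies in the closed span of the $e_t$ at the constrained points. Extend $\alpha$ to be constant along $X_1$. Then $\alpha\,(F\circ\pi_1)$ belongs to the range of $Q$ for every polynomial $F$.

Almost every $x_0\in S$ is a density point of $S$ with $\alpha(x_0)\ne0$. Fix such a point and suppose $t_0=\pi_1x_0\notin T_0$.

Let $K\subset\mathbb R^d$ have support function $\Lambda\omega$. For large $\Lambda$ it contains $x_0$ and $T_0$. It also satisfies $\pi_jK\subset K$ once $\Lambda\ge|a_j|$, because Lemma 3.5 gives
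$$a_j\cdot\xi+\Lambda\omega(P_j\xi)\le\Lambda\omega(\xi)\qquad(\xi\in\mathbb R^d).$$

Put $\beta=\frac12(\operatorname{diam}K)^{-2}$. Choose a nonzero real $\xi\in X_1$ with $|\xi|^2\le\beta$ and $\xi\notin X_j$ for all $j\notin J$. Then
$$\gamma:=\max_{j\notin J}\omega(P_j\xi)<\omega(\xi),$$
where an empty maximum is zero. Define
$$q(z)=1+i\xi\cdot(z-t_0)-\beta\,(z-t_0)\cdot(z-t_0).$$
For $t\in K$ we have $|q(t)|^2\le1-\beta|t-t_0|^2/2$. Expanding about $t$ then gives, for $\zeta\in\mathbb C^d$,
$$|q(t+\zeta)|\le1-\tfrac\beta8|t-t_0|^2+|\xi\cdot\zeta|+9\beta|\zeta|^2.\tag{7}$$
In particular $\|q\|_{T_0}<1$. By Lemma 2.2 and upper semicontinuity,
$$Q(q^N)(z)\to0\quad\text{for all complex }z\text{ near }x_0.\tag{8}$$

Put $G_N=\alpha\,(q\circ\pi_1)^N$ and $\varepsilon'=\varepsilon+\varepsilon^2$. We estimate $q^N-G_N$ on $\pi_jK_{\varepsilon'}$ for small $\varepsilon$.

- If $j=1$, the difference is zero.
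- If $j\in J\setminus\{1\}$, then $G_N=0$. Also $|q|\le1$ by (7), since $t_0\notin L_j$.
- If $j\notin J$, the points have the form $t+\zeta$ with $t\in K$ and $\zeta\in\varepsilon'P_j\mathbb B$. We have $|\xi\cdot P_1\zeta|=|\xi\cdot\zeta|\le\varepsilon'\gamma$. By (7), both $|q|$ and $|q\circ\pi_1|$ are at most $1+\gamma\varepsilon+C\varepsilon^2$.

Since $QG_N=G_N$, Proposition 3.6 gives
$$\|Q(q^N)-G_N\|_{K_\varepsilon}\le C_\varepsilon(1+\gamma\varepsilon+C\varepsilon^2)^N .$$
Choose $b\in\mathbb B$ with $i\xi\cdot b=\omega(\xi)$, and let $z=x_0+\varepsilon b\in K_\varepsilon$. For small $\varepsilon$ we have $\alpha(z)\ne0$ and
$$q(\pi_1z)=1+\omega(\xi)\varepsilon+O(\varepsilon^2).$$
Because $\omega(\xi)>\gamma$, it follows that $|Q(q^N)(z)|\to\infty$. This contradicts (8). ∎

**Remarks.** On a box, any union of faces and main diagonals satisfies the condition in (b). This covers the geometry of the materials example and the diagonal example of [5], for all coordinatewise length-scales. The section $x_1+x_2+x_3=3/2$ of $[0,1]^3$ fails the condition, since $(1,0,0)$ projects outside the cube.

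### 3.4 Polyhedral Boundaries

**Theorem 3.8.** *Let $T$ be a finite union of $d$-simplices with connected interior, and let $T_0=\partial T$.*

*(a) The problem is well posed if and only if $T$ is convex and its outer facet normals satisfy $n_i\cdot n_j\le0$ for all $i\ne j$.*

*(b) It is uniformly well posed if and only if $T$ is a rectangular box.*

The polytopes in (a) are those without obtuse dihedral angles. They are the orthogonal products of non-obtuse simplices [7].

*Proof.* (a) If the problem is well posed, Theorem 3.7(a) gives $\pi_jT\subset\partial T$. So no facet hyperplane meets $\operatorname{int}T$. The connected set $\operatorname{int}T$ is then one cell of the hyperplane arrangement, and $T$ is convex.

For a convex polytope $T=\{n_j\cdot x\le c_j\text{ for all }j\}$ with unit normals,
$$n_i\cdot\pi_jx=n_i\cdot x+(c_j-n_j\cdot x)\,n_i\cdot n_j .$$
Thus the angle condition implies $\pi_jT\subset T$. Taking $x$ in the relative interior of facet $i$ gives the converse. Apply Theorem 3.7(b).

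(b) For a box, $I-Q=\prod_i(I-I_i)$, where $I_i$ is kriging in the $i$th variable from its two extreme values. At a point of $T$, every nonempty product of the $I_i$ is a combination of boundary values with bounded coefficients. This gives (2).

Conversely, assume (2), so that (a) applies. If $T$ is not a box, two normals satisfy $-1<n_1\cdot n_2<0$. Alternating $\pi_1$ and $\pi_2$ shows that the projection onto $L_1\cap L_2$ maps $T$ into itself. So these two facets share a face of dimension $d-2$. Place the origin in its relative interior.

Then $T$ lies in the product of $\mathbb R^{d-2}$ with a planar wedge of angle $\vartheta<\pi/2$, and it agrees with that product near the origin. Let $x''$ be the coordinates along the face. Let $s_1,s_2$ be the inner products of $x$ with the unit vectors along the two sides of the wedge. With $\tau=\cos\vartheta$, the wedge is given by $s_1,s_2\ge 0$ and $\tau s_1\le s_2\le s_1/\tau$.

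Take a smooth $\chi$ with small support and $\chi(0)=1$. Take $\varphi\in C_c^\infty(-2,-1)$ with $\varphi(-3/2)=1$. For large $M$, put
$$R=\chi(x'')\big(f(s_1)-f(s_2)\big),\qquad f(s)=\varphi\Big(\frac{\log s}M\Big)\cos\frac{2\pi\log s}{\log\tau},$$
with $f=0$ for $s\le0$. By (6), polynomials in $(s_j,x'')$ lie in the range of $Q$ for $j=1,2$. Uniform approximation and (2) therefore give $\|R\|_T\le C\|R\|_{\partial T}$.

For large $M$, $R$ vanishes on all other facets. On the two chosen facets it is $O(1/M)$, since $f(s)-f(\tau s)=O(1/M)$. On $s_2=\sqrt\tau\,s_1$ it takes values tending to $2$. This is a contradiction. ∎

## 4 Practical Considerations: Pseudo-Observations and Nuggets

A *consistent scheme* is a sequence of bounded linear maps $M_N:C(T_0)\to C(T)$ such that $M_Ng(x)\to\mu_0[g](x)$ for all $g\in\mathcal H$ and $x\in T$.

The methods of [5] are of this kind. Kriging along a dense sequence in $T_0$ is orthogonal projection onto increasing subspaces. For the other methods, fix a finite measure with support $T_0$. Let $\iota:\mathcal H\to L^2(T_0)$ be restriction, and put $\mathcal K=\iota\iota^*$. Spectral truncation projects onto the span of the first $N$ eigenvectors of $\iota^*\iota$. The Rayleigh–Ritz method with a complete system $(\xi_j)$, keeping all Ritz pairs, projects onto the span of $\iota^*\xi_1,\dots,\iota^*\xi_N$. The nugget predictors are
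$$M^\delta=\iota^*(\mathcal K+\delta)^{-1},\qquad\delta\downarrow0 .$$
On $\mathcal H$, all of these converge strongly to the projection onto $(\ker\iota)^\perp$, which is $\mu_0$.

**Theorem 4.1.** *Let $(M_N)$ be any consistent scheme.*

*(a) For every $\eta>0$ there is a function $g$, real analytic near $T_0$, such that $\sup_N|M_Ng(x)|=\infty$ for all $x\in T\setminus S$ outside a set of measure less than $\eta$.*

*(b) There is $g\in C^\infty(\mathbb R^d)$ for which this holds at almost every $x\in T\setminus S$.*

*Proof.* Let $W_n$ be the complex $1/n$-neighborhood of $T_0$. Let $U_n$ be the set of $x\in T$ at which (1) fails for $W_n$. Then $U_n$ increases to $T\setminus S$.

Let $\mathcal A_n$ be the real Hilbert space of holomorphic $f\in L^2(W_n)$ with $f(\bar z)=\overline{f(z)}$. For $x\in U_n$, the functionals $f\mapsto M_Nf(x)$ have unbounded norms on $\mathcal A_n$. Otherwise, letting $N\to\infty$ on $\mathcal H$ would give (1).

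Put $g_n=\sum_i\zeta_if_i$, where $(f_i)$ is an orthonormal basis of $\mathcal A_n$ and the $\zeta_i$ are independent standard normal variables. Since $\sum|f_i|^2$ is locally bounded, the series almost surely converges locally uniformly on $W_n$. The variable $M_Ng_n(x)$ is centered Gaussian, and its standard deviation is the norm of the functional.

For $x\in U_n$ and any finite $L$, it follows that
$$\mathbb P\big(\sup_N|M_Ng_n(x)|\le L\big)\le\inf_N\mathbb P\big(|M_Ng_n(x)|\le L\big)=0 .$$
Fubini's theorem proves (a) when $n$ is large.

For (b), take the $g_n$ independent and put $g=\sum_nc_n\chi_ng_n$. Here $\chi_n\in C_c^\infty(W_n\cap\mathbb R^d)$ equals one near $T_0$, and the $c_n>0$ are small enough for almost sure convergence in $C^\infty$. The variance of $M_Ng(x)$ is at least that of each summand, so the same argument applies. ∎

On an ellipsoid, by contrast, even discontinuous data are allowed.

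**Proposition 4.2.** *Let $T$ be an ellipsoid centered at the origin, and give $T_0=\partial T$ surface measure. For $g\in L^2(T_0)$ and $x\in\operatorname{int}T$, $M^\delta g(x)$ converges to $e^{-|x|^2/2}R(x)$, where $R$ is the Poisson integral solution of (5).*

*Proof.* Write $e^{-|x|^2/2}R(x)=\langle w_x,g\rangle_{L^2}$, where $w_x$ is the smooth weighted Poisson kernel. Taking $g=k(\cdot,t)$ with $t\in T_0$ in Theorem 3.3 shows that $\mathcal Kw_x=k(x,\cdot)$ on $T_0$. Hence
$$M^\delta g(x)=\langle\mathcal K(\mathcal K+\delta)^{-1}w_x,g\rangle\to\langle w_x,g\rangle,$$
because universality makes $\mathcal K$ injective. ∎

## 5 Conclusions and Future Directions

For the squared exponential kernel, universality does not justify conditioning on functional information from outside the RKHS. Among convex $C^1$ bodies, only ellipsoids admit all analytic boundary data. For piecewise flat information in a convex body, well-posedness is decided by finitely many orthogonal projections. When these tests fail, no consistent linear scheme converges almost everywhere for all analytic data.

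We have not classified $C^1$ domains that contain no open diameter, or domains that combine curved faces with edges. Theorem 3.1 reduces both questions to algebraic boundaries. Well-posedness also does not imply that a particular sequence of pseudo-observations converges for all analytic data. Finding such sequences on non-obtuse simplices is a natural next problem.

## Appendix A: Additional Proofs

### A.1 Theorem 3.1

Choose a compact set $E\subset\mathbb R^d\setminus T_0$ of positive measure consisting of density points of $S$. On $E$ we have $V_E=0<V_{T_0}$, so (3) shows that $Z\ne\mathbb C^d$. Fix a nonzero $F_0\in\ker Q$ and an open ball $D\supset T_0$ in $\mathbb C^d$.

By Cartan's Theorem B, restriction maps the entire functions onto the Fréchet space of holomorphic functions on $Z$ [8]. The open mapping theorem gives a compact set $Z'$, with $T_0\subset Z'\subset Z$, and a constant $C$ with the following property. Every polynomial $q$ agrees on $Z$ with an entire function of $L^2(D)$ norm at most $C\|q\|_{Z'}$.

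Let $\tilde q$ be the holomorphic function of least $L^2(D)$ norm that equals $q$ on $Z\cap D$. It depends linearly on $q$. Since $V_E$ is locally bounded, (3) and (P3) give
$$\|\tilde q\|_{L^2(D)}\le C^m\|q\|_{T_0}\qquad(\deg q\le m,\ m\ge1).\tag{9}$$

We now use the Weierstrass division theorem with bounds [11, Theorem 6.1.1]. Each $t\in T_0$ has affine coordinates $(z',z_d)$ centered at $t$, a polydisc $\Delta\Subset D$ and an integer $\kappa$ such that every bounded holomorphic $f$ on $\Delta$ satisfies
$$f=\sum_{j<\kappa}f_j(z')z_d^j\quad\text{on }\Delta\cap\{F_0=0\}.$$
The $f_j$ are holomorphic, linear in $f$, and bounded by $C\|f\|_\Delta$. If they vanish to order $M$ at $0$, the Schwarz lemma gives $|f|\le C2^{-M}\|f\|_\Delta$ on $T_0\cap\frac12\Delta$. This vanishing imposes $O(M^{d-1})$ linear conditions.

Cover $T_0$ by finitely many of the sets $\frac12\Delta$. Take $f=\tilde q$, and let $M$ be a large fixed multiple of $m$. By (9), $O(m^{d-1})$ linear conditions on $q$ force $\|q\|_{T_0}\le\frac12\|q\|_{T_0}$. Polynomials of degree at most $m$ form a space of dimension at least $m^d/d!$. For large $m$, some nonzero $q$ satisfies all the conditions, and it vanishes on $T_0$. ∎

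### A.2 Lemma 3.5

An orbit is a finite sequence $z_n=P_{j_n}z_{n-1}$. We prove by induction on the number of projections that every orbit satisfies
$$\sum_n|z_n-z_{n-1}|^{1/2}\le C|z_0|^{1/2}.\tag{10}$$
For one projection this is clear. In general, subtract the component of $z_0$ in $\bigcap X_j$. The orbit then stays in the orthogonal complement of this intersection, where $\max_j\operatorname{dist}(z,X_j)\ge c|z|$.

Cut the orbit into consecutive minimal blocks that use all the projections, followed by one incomplete block. By induction, a block starting at $z$ contributes at most $C'|z|^{1/2}$ to (10). A complete block visits every $X_j$, so its total length is at least $c|z|$. These two bounds force one of its steps to have length at least $(c/C')^2|z|$. By Pythagoras, each complete block reduces the norm by a fixed factor. Summing the geometric series proves (10).

Every step has length at most $|z_0|$, so the total length of an orbit is at most $C|z_0|$. Define
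$$\omega(z)=|z|+\sup\sum_n|z_n-z_{n-1}|,$$
where the supremum is over orbits starting at $z$. This is a conjugation-invariant norm. Prefixing the step from $z$ to $P_jz$ to an orbit of $P_jz$ gives the stated inequality. ∎

### A.3 Proposition 3.6

Let $h_K$ be the support function of $K$. Put
$$\psi(z)=\max_{x\in K_\varepsilon}\operatorname{Re}(x\cdot z)=h_K(\operatorname{Re}z)+\varepsilon\omega(z),\qquad\psi_j(z)=\psi(z)-\operatorname{Re}(a_j\cdot z).$$
These functions are convex and Lipschitz. The inclusion $\pi_jK\subset K$ and Lemma 3.5 give
$$\psi_j(P_jz)\le\psi_j(z)-\varepsilon|z-P_jz|.\tag{11}$$

Let $\mathcal E$ be the Banach space of entire functions with $\|\Phi\|_\psi=\sup|\Phi|e^{-\psi}<\infty$. It embeds continuously in $\mathcal F$. By (6) and (11),
$$|Q_j\Phi(z)|\le C\|\Phi\|_\psi\,e^{\psi(z)-\varepsilon|z-P_jz|}.\tag{12}$$
Let $Y=\mathcal E\cap\operatorname{ran}Q$, a closed subspace of $\mathcal E$. The operator $A=\sum_jQ_j$ maps $\mathcal E$ boundedly into $Y$. On $\mathcal F$ it has the same null space as $Q$. Since $q(\partial)e_t=q(t)e_t$, every $\Phi\in Y$ satisfies
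$$q(\partial)\Phi=0\quad\text{for all polynomials }q\text{ vanishing on }Z.\tag{13}$$

*Step 1: for each $\lambda\ge0$, the operator $\lambda+A$ is bounded below on $Y$.* Suppose not. Take $\Phi_n\in Y$ and $z_n\in\mathbb C^d$ with
$$\|\Phi_n\|_\psi=1,\qquad\|(\lambda+A)\Phi_n\|_\psi\to0,\qquad|\Phi_n(z_n)|\ge\tfrac12e^{\psi(z_n)}.$$
We pass to subsequences freely. Arrange that $|z_n-P_jz_n|$ is bounded for $j$ in a set $J$ and tends to infinity for $j\notin J$. Let $b_n$ be the projection of $z_n$ onto $\bigcap_{j\in J}X_j$, where the empty intersection is $\mathbb C^d$. Then $z_n-b_n$ is bounded.

By the Arzelà–Ascoli and Montel theorems, there are locally uniform limits
$$\psi(\cdot+b_n)-\psi(b_n)\to\phi,\qquad e^{-\psi(b_n)}\Phi_n(\cdot+b_n)\to\Psi .$$
Here $\phi$ is Lipschitz, $|\Psi|\le e^\phi$ and $\Psi\not\equiv0$. In particular $\Psi$ has exponential type, and it satisfies (13).

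Translation by $b_n$ commutes with $Q_j$ for $j\in J$. By (12), the terms with $j\notin J$ vanish in the limit. Thus
$$\lambda\Psi+\sum_{j\in J}Q_j\Psi=0 .$$
Taking the Fock inner product with $\Psi$ shows that $\lambda=0$ and that $\Psi$ vanishes on $Z_J=\bigcup_{j\in J}L_j$.

For $j\notin J$, let $v_j$ be the limit of $(b_n-P_jb_n)/|b_n-P_jb_n|$. Apply (11) and convexity on the segment from $z+b_n$ to $P_j(z+b_n)$, and pass to the limit. This gives
$$\phi(z-tv_j)+t\operatorname{Re}(a_j\cdot v_j)\le\phi(z)-\varepsilon t\qquad(t\ge0).$$
The affine function $\ell_j(z)=v_j\cdot(z-a_j)$ vanishes on $L_j$. Suppose $G$ is entire, $|G|\le Ce^\phi$ and $\ell_j(\partial)G=0$. Then
$$|G(z)|=|e^{t\,a_j\cdot v_j}G(z-tv_j)|\le Ce^{\phi(z)-\varepsilon t}\to0 .$$
So $\ell_j(\partial)$ is injective on the entire functions bounded by a multiple of $e^\phi$. By Cauchy's estimates, this class is closed under differentiation.

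If a polynomial $q$ vanishes on $Z_J$, then $q\prod_{j\notin J}\ell_j$ vanishes on $Z$. Using (13) and removing the injective factors one at a time, we obtain $q(\partial)\Psi=0$.

Let $q_1,\dots,q_s$ be real generators of the ideal of polynomials vanishing on $Z_J$. By the Ehrenpreis division theorem, an entire function of exponential type vanishing on $Z_J$ equals $\sum q_iG_i$ with each $G_i$ entire of exponential type. (The growth bound is [11, Theorem 7.6.11].) Applying this to $\Psi$ gives
$$\|\Psi\|^2=\sum_i\langle G_i,q_i(\partial)\Psi\rangle=0,$$
a contradiction.

*Step 2: inversion.* The operator $\lambda+A$ is invertible on $Y$ for large $\lambda$. Boundary points of a spectrum are approximate eigenvalues, so Step 1 shows that it is invertible for every $\lambda\ge0$. Let $A_Y$ be the restriction of $A$ to $Y$.

For $x\in K_\varepsilon$ we have $\|e_x\|_\psi\le1$. Hence $\Phi_x=A_Y^{-2}Ae_x$ satisfies $\|\Phi_x\|_\psi\le C$. Since $A(A\Phi_x-e_x)=0$ and $A\Phi_x\in\operatorname{ran}Q$, we get $Qe_x=A\Phi_x$. Therefore
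$$QF(\bar x)=\langle F,Qe_x\rangle=\langle AF,\Phi_x\rangle.\tag{14}$$

*Step 3: localization.* By the Pólya–Ehrenpreis–Martineau theorem [11, Theorem 4.5.3], each $\Phi\in\mathcal E$ is the Laplace transform of an analytic functional carried by $K_\varepsilon$. So $\Phi=\int e_t\,dm(t)$ for a complex measure $m$ on $K_{\varepsilon'}$. Both sets are invariant under conjugation, and hence
$$|\langle G,\Phi\rangle|\le C_\Phi\|G\|_{K_{\varepsilon'}}\qquad(G\in\mathcal F).$$
The uniform boundedness principle on $\mathcal E$ allows $C_\Phi=C\|\Phi\|_\psi$. Combining this with (14) and (6) gives
$$\|QF\|_{K_\varepsilon}\le C\|AF\|_{K_{\varepsilon'}}\le C\max_j\|F\|_{\pi_jK_{\varepsilon'}} .\qquad∎$$
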